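\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\GN}{\mathbb G_N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Log-Correlated Limits in Drift Optimization]{Log-Correlated Limits of Sample Average Approximation\\ in a Regulated Drift Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact rate and the limit law of the solution of a sample average approximation (SAA) in drift optimization. The model is a scalar periodic Ornstein--Uhlenbeck process, shifted by a drift and regulated by the Skorokhod map. The cost is a linear holding cost plus a smooth, strictly convex, Lipschitz penalty on the total regulation. The optimal drift is assumed to be smooth, as it is for constant holding rates. The SAA uses $N$ paths and ranges over all continuous drifts, with no compactness constraint, regularization or discretization. At each time its error is asymptotically normal at the rate $\sqrt{\log N/N}$, with an explicit variance, and the errors at distinct times are asymptotically independent. Multiplied by $\sqrt N$, the error converges in every negative Sobolev space to a log-correlated Gaussian field plus a continuous deterministic function. Thus there is no root-$N$ central limit theorem in $C$ or in $L^2$, although the uniform error is at most $N^{-1/2+o(1)}$.
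\end{abstract}
\maketitle

\section{Introduction}
This paper determines how the SAA solution of a drift optimization problem fluctuates. Let $Z$ be the stationary Ornstein--Uhlenbeck process on the circle $\T=\mathbb R/\mathbb Z$, and consider
\begin{equation}\tag{OPT}\label{opt}
\text{minimize } J(F):=\int_0^1 p(t)F(t)\,dt+\E\, g\big(L(Z+F)\big)\qquad\text{subject to } F\in C(\T).
\end{equation}
Here $L(y)=\max_{0\le t\le1}(-y(t))_+$ is the total amount that the Skorokhod regulator adds to keep $y$ nonnegative on $[0,1]$, $p$ is a holding rate, and $g$ is a convex penalty. Given independent copies $Z^1,\dots,Z^N$ of $Z$, let $\hat F_N$ solve
\begin{equation}\tag{MC-OPT}\label{mc}
\text{minimize } \int_0^1 p(t)F(t)\,dt+\frac1N\sum_{i=1}^N g\big(L(Z^i+F)\big)\qquad\text{subject to } F\in C(\T).
\end{equation}

Zhou, Honnappa and Pasupathy~\cite{ZHP} introduced drift optimization as a general model, and call problems such as \eqref{mc} the \emph{functional SAA}. Their results concern optimal values and optimality gaps over compact feasible sets of limited entropy. We study the error $\hat F_N-F^*$ of the drift itself, where $F^*$ solves \eqref{opt}.

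In a regular finite-dimensional problem, $\sqrt N$ times this error converges to the inverse Hessian applied to a Gaussian vector. In \eqref{opt}, the gradient of a sample penalty is a point mass at the time of the deepest shortage, so the averaged gradient fluctuates like white noise. The Hessian turns out to be a nonlocal operator of order $1/2$. Half an integration of white noise just fails to produce a function. This suggests a logarithmic correction to the rate, and a limit that is only a distribution. We prove both.

\subsection{Examples}
\begin{example}
Read $F$ as a planned stock level over one cycle, $Z$ as the unplanned deviation, and $L(Z+F)$ as the total emergency supply. Let $p$ be a constant in $(0,g'(\infty))$. Then $F^*$ is the constant safety stock $u$ that solves $\E g'(\max(-Z)-u)=p$. Our results give
\[
\E\big(\hat F_N(t)-u\big)^2\sim\frac{\E\, g'(L(Z+u))^2}{4\pi p^2}\,\frac{\log N}{N}.
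\]
\end{example}
\begin{example}
Every $F^*\in C^\infty(\T)$ solves \eqref{opt} for one smooth positive holding rate, given by \eqref{eq:dens} below. All these time-varying problems are covered.
\end{example}

\subsection{Contributions}
We assume that $g$ is smooth, Lipschitz and strictly convex on $(0,\infty)$ in the sense of Assumption~\ref{ass:g}, and that $F^*$ is smooth.
\begin{enumerate}[leftmargin=*]
\item (Exact rate) Theorem~\ref{thm:point} gives a central limit theorem at every time, with normalization $\sqrt{N/\log N}$, and the exact mean squared error. It also bounds the uniform error by $N^{-1/2+o(1)}$.
\item (Limit field) Theorem~\ref{thm:field} shows that smooth averages of $\hat F_N$ converge at the rate $N^{-1/2}$. Their joint limit is a log-correlated Gaussian field.
\item (Linearization at all scales) A Taylor expansion of the sample objective is not available. On time intervals of length $1/N$, the error of $\hat F_N$ is as large as the oscillation of the noise, and a single path shapes the solution. Proposition~\ref{prop:lin} shows that the linearized optimality equation nevertheless holds at all scales above $N^{-1+\epsilon}$, up to a deterministic term.
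\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} states the theorems. Section~\ref{sec:hess} computes the Hessian, Section~\ref{sec:sup} bounds the uniform error, and Section~\ref{sec:lin} linearizes. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\section{Positioning and Prior Art}\label{sec:prior}
\subsection{Asymptotics of SAA}
The finite-dimensional theory is in~\cite[Ch.~5]{SDR}. In infinite dimensions, Milz~\cite{Milz} obtains the rate $N^{-1/2}$ for strongly convex problems whose sample gradients lie in the underlying Hilbert space. Aronna, Machado and Sierra Fonseca~\cite{AMS} obtain this rate in $L^2$ for optimal controls of uncertain dynamics. Milz and Shapiro~\cite{MS} prove central limit theorems in discrete-time stochastic control. Rates without smoothness or entropy terms are studied in~\cite{NWG,LT}. These results do not cover \eqref{mc}, where the root-$N$ rate in $L^2$ is false. Open-loop optimization of a reflected Brownian motion appears in~\cite{AAH}. We know of no earlier limit law for the SAA solution of such a problem.

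\subsection{Random matching}
The dual of \eqref{mc} divides the measure $p\,dt$ among the sample paths, as in semi-discrete transport~\cite{AHA}. Central limit theorems for semi-discrete potentials with a fixed number of atoms are proved in~\cite{dBGL}. Here the number of atoms is the sample size.

The closest analogue is planar random matching, whose rate $\sqrt{\log N/N}$ is due to Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}. Its linearization was proposed in~\cite{CLPS} and justified for the cost in~\cite{AST}. Goldman, Huesmann and Otto~\cite{GHO} linearized scale by scale, and Goldman and Huesmann~\cite{GH} obtained a Gaussian field limit for the averaged displacement. We borrow the idea of working scale by scale. Those proofs rely on the quadratic Euclidean cost and concern the displacement. Our cost is a random rough function, and our object is the potential.

\subsection{Tools}
We use the Vervaat transformation~\cite{Ver,Biane}, Zambotti's integration by parts formula~\cite{Zam}, the lattice argument of Topkis~\cite{Top}, and concentration in Hamming distance~\cite{McD}. The notation $\prec$ and the use of self-improving bounds follow the practice of random matrix theory~\cite{EKY}.

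\section{Key Definitions and Notation}\label{sec:def}
The process $Z$ is centered Gaussian on $\T$, with covariance operator $(\theta^2-\partial_t^2)^{-1}$ for some $\theta>0$. We write $|r|$ for the distance from $r\in\T$ to $0$, $\ip fh=\int_0^1fh$, and $\|X\|_\Pp=(\E X^2)^{1/2}$. Fix a smooth even probability density $\rho$ on $[-\frac12,\frac12]$, and let $\rho_\ell=\ell^{-1}\rho(\cdot/\ell)$. Positive constants $c,C$ may depend on $\theta,g,F^*$.

\begin{definition}[Domination]
A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. An event is \emph{overwhelming} if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^{o(1)}Y$ on an overwhelming event. The $o(1)$ is deterministic and uniform in the parameters involved.
\end{definition}
We use three routine facts without comment. Polynomially many overwhelming events may be intersected, which handles suprema over arcs and translates through a fine grid. By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with total mean $m$ equals $m+O_\prec(1+\sqrt m)$. Finally, all our variables have moments polynomial in $N$, so $\prec$ passes to expectations and conditional expectations.

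\begin{definition}[Test functions]
A \emph{test function at scale} $\ell\in(0,1]$ is a function $\psi\in C^2(\T)$ that vanishes outside an open arc $I$ of length $\ell$ and satisfies $|\psi|+\ell|\psi'|+\ell^2|\psi''|\le1$. For $\ell=1$ we take $I=\T$.
\end{definition}

\subsection{Key Assumptions}
\begin{assumption}\label{ass:g}
The function $g\in C^1(\mathbb R)$ is convex and Lipschitz, and vanishes on $(-\infty,0]$. On $(0,\infty)$ its second derivative is bounded and Lipschitz, with $g''(x)\ge ce^{-Cx}$.
\end{assumption}
Examples are $\sqrt{1+x_+^2}-1$ and $\log\cosh x_+$.
\begin{assumption}\label{ass:F}
The rate $p$ is continuous, and \eqref{opt} has a minimizer $F^*\in C^\infty(\T)$.
\end{assumption}
Both assumptions are in force from now on. Put
\[
W=-Z-F^*,\quad A=\max W,\quad \tau=\arg\max W,\quad e(s)=A-W(\tau+s),\quad q^0=g'(A).
\]
An index $i$ refers to the $i$th sample path. Let the reference measure be that of a Brownian bridge plus a Lebesgue-distributed constant. By the Feynman--Kac and Cameron--Martin formulas, $W$ has density
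\[
\Xi(w)=c\exp\big(-\tfrac{\theta^2}{2}\|w-f\|_2^2\big),\qquad f=\theta^{-2}(F^*)''-F^* .
\]
The maximum time of a Brownian bridge is uniform. Seen from that time, the bridge is an independent normalized excursion, whose law we call $\mathbf n$~\cite{Ver,Biane}. Hence
\begin{equation}\label{eq:law}
(\tau,A,e)\ \text{ has law }\ \Xi\big(a-e(\cdot-t)\big)\,dt\,da\,\mathbf n(de).
\end{equation}
In particular, $\tau$ has a smooth positive density, and the law of $e$ given $\tau$ is at most $C\mathbf n$. We often realize $\mathbf n$ as the law of the modulus of a three-dimensional Brownian bridge. The identities
\begin{equation}\label{eq:dens}
\E[g'(A);\tau\in dt]=p(t)\,dt,\quad \E[g''(A);\tau\in dt]=\mu(t)\,dt,\quad \E[g'(A)^2;\tau\in dt]=\nu(t)\,dt
\end{equation}
hold with smooth positive functions. The first is the optimality condition for $F^*$, and the other two define $\mu$ and $\nu$. Finally, set
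\[
\sigma^2(t)=\frac{\nu(t)}{4\pi p(t)^2},\qquad \GN\psi=\frac1{\sqrt N}\sum_{i=1}^N\big(q_i^0\psi(\tau_i)-\ip p\psi\big).
\]

\section{Limit Laws for the Functional SAA}\label{sec:main}
The solution $\hat F_N$ exists and is unique (Section~\ref{sec:struct}).

\begin{theorem}\label{thm:point}
Under Assumptions~\ref{ass:g} and~\ref{ass:F}, for distinct $t_1,\dots,t_k\in\T$,
\[
\sqrt{\frac N{\log N}}\,\big(\hat F_N(t_j)-F^*(t_j)\big)_{j\le k}\ \Rightarrow\ \mathcal N\big(0,\operatorname{diag}(\sigma^2(t_j))\big).
\]
Moreover, $\E(\hat F_N(t)-F^*(t))^2=(\sigma^2(t)+o(1))\,N^{-1}\log N$ uniformly in $t$, and $\|\hat F_N-F^*\|_\infty\prec N^{-1/2}$.
\end{theorem}

Let $\cH$ be the Hessian of $J$ at $F^*$, given in \eqref{eq:H}. Let $\Phi$ be the centered Gaussian field with
$\operatorname{Var}\ip\Phi\chi=\operatorname{Var}\big(q^0\,\cH^{-1}\chi(\tau)\big)$.

\begin{theorem}\label{thm:field}
Under Assumptions~\ref{ass:g} and~\ref{ass:F}, there is a deterministic $\beta\in C(\T)$ such that, for all smooth $\chi$,
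\begin{equation}\label{eq:bahadur}
\big\|\ip{\sqrt N(\hat F_N-F^*)-\beta}{\chi}-\GN(\cH^{-1}\chi)\big\|_\Pp\le CN^{-c}\|\chi\|_{C^2}.
\end{equation}
Furthermore, $\sqrt N(\hat F_N-F^*)\Rightarrow\Phi+\beta$ in $H^{-s}(\T)$ for every $s>0$. The covariance kernel of $\Phi$ is
\begin{equation}\label{eq:cov}
\sigma^2(t)\log\frac1{|t-t'|}+O(1),\qquad t\ne t'.
\end{equation}
\end{theorem}
By \eqref{eq:cov}, $\Phi$ is not an $L^2$-valued Gaussian variable. So $\sqrt N(\hat F_N-F^*)$ is not tight in $L^2(\T)$ or in $C(\T)$.

\section{The Second Derivative of the Objective}\label{sec:hess}
For $\psi\in C^2(\T)$ let $\zeta_\psi=\ip{\theta^2\psi-\psi''}{W+F^*}$. Then $\operatorname{Cov}(\zeta_\psi,W_t)=\psi(t)$, and Gaussian integration by parts reads $\E\,\partial_\psi V(W)=\E[V(W)\zeta_\psi]$. Let $e_r$ be the concatenation of independent Brownian excursions of lengths $r$ and $1-r$. Define
\[
\Pi_t(e)=\int g'(a)\,\Xi\big(a-e(\cdot-t)\big)\,da,\qquad \vartheta(t,r)=\E\,\Pi_t(e_r),
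\]
\begin{equation}\label{eq:H}
\cH\psi(t)=\mu(t)\psi(t)+\int_0^1\big(\psi(t)-\psi(t+r)\big)\frac{\vartheta(t,r)}{\sqrt{2\pi r^3(1-r)^3}}\,dr .
\end{equation}

\begin{lemma}\label{lem:H}
We have $\E[q^0\zeta_\psi;\tau\in dt]=\cH\psi(t)\,dt$, and $\cH$ is symmetric. The function $\vartheta$ is bounded above and away from zero, each of its $t$-derivatives is bounded, and $|\vartheta(t,r)-p(t)|\le C|r|^{1/3}$.
\end{lemma}
\begin{proof}
Since $\|a-e-f(t+\cdot)\|_2\ge|a-\int e-\int f|$, the functional $\Pi_t$, its $L^2$-gradient and its $t$-derivatives are bounded. It is bounded away from zero on bounded sets. Rescaling the longer excursion to unit length couples $e_r$ to $e\sim\mathbf n$ with $\E\|e_r-e\|_\infty\le C|r|^{1/3}$. As $p(t)=\int\Pi_t\,d\mathbf n$, the bounds on $\vartheta$ follow. Exchanging the two excursions gives $\vartheta(t,r)=\vartheta(t+r,1-r)$, hence symmetry.

Zambotti's formula~\cite{Zam} states that, for $\Pi\in C^1_b(L^2(0,1))$ and $h\in W^{2,2}\cap W^{1,2}_0(0,1)$,
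\[
\int\big(\partial_h\Pi(e)+\Pi(e)\ip e{h''}\big)\,\mathbf n(de)=-\int_0^1\frac{h(r)\,\E\,\Pi(e_r)}{\sqrt{2\pi r^3(1-r)^3}}\,dr .
\]
Write $\zeta_\psi=-\ip{\psi''}W-\partial_\psi\log\Xi(W)$, and split $\psi(t+\cdot)=\psi(t)+h$. By \eqref{eq:law} and an integration by parts in $a$, the density of $\E[q^0\zeta_\psi;\tau\in dt]$ is $\mu(t)\psi(t)$ plus the left side above with $\Pi=\Pi_t$.
\end{proof}

Let $\cH_0$ be the Fourier multiplier $2\sqrt{2\pi|k|}$. Equivalently,
\[
\cH_0\psi(t)=(2\pi)^{-1/2}\int_{\mathbb R}\big(\psi(t)-\psi(t+r)\big)|r|^{-3/2}dr .
\]
Its Green function is $\gamma(t)=\sum_{k\ne0}(8\pi|k|)^{-1/2}e^{2\pi ikt}$. It is smooth off $0$, and near $0$ it equals $(8\pi|t|)^{-1/2}$ plus a smooth function. By Lemma~\ref{lem:H}, $\mathcal R=\cH-p\cH_0$ has the form \eqref{eq:H} with a kernel bounded by $C|r|^{-7/6}$.

A test function at scale $\ell$ satisfies $\|\psi(\cdot+r)-\psi\|_1\le C\min(|r|,\ell)$. Therefore, for $t\in I$ and $\Lambda\ge1$,
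\begin{equation}\label{eq:Hest}
\begin{aligned}
\|\cH\psi\|_1&\le C\sqrt\ell, & \|\cH\psi-p(t)\cH_0\psi\|_1&\le C\ell^{5/6},\\
\|\cH\psi\,\one_{\dist(\cdot,I)>\Lambda\ell}\|_1&\le C\sqrt{\ell/\Lambda},\qquad & \|(\cH\psi)(\cdot+h)-\cH\psi\|_1&\le C\sqrt{|h|}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:inv}
For smooth $\chi$, $\|\cH^{-1}\chi\|_{C^k}\le C_k\|\chi\|_{C^k}$. The kernel of $\cH^{-1}$ is $\mathcal G(\cdot,t)=\gamma(\cdot-t)/p(t)+\mathcal G_1(\cdot,t)$, with $\sup_t\|\mathcal G_1(\cdot,t)\|_4<\infty$. Consequently \eqref{eq:cov} holds.
\end{lemma}
\begin{proof}
Restrict the kernel in \eqref{eq:H} to $|r|>\epsilon$. A Neumann series then gives a smooth solution of $\cH\psi=\chi$. Differentiate the equation $k$ times and evaluate it at an extremum of $\psi^{(k)}$. This yields
\[
(\min\mu)\|\psi^{(k)}\|_\infty\le\|\chi^{(k)}\|_\infty+C_k\sum_{j<k}\|\psi^{(j)}\|_\infty^{1/2}\|\psi^{(j+1)}\|_\infty^{1/2},
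\]
uniformly in $\epsilon$. Induction on $k$ and the limit $\epsilon\to0$ prove the first claim.

The form $\ip{\cH\psi}\psi$ is comparable to $\|\psi\|_{H^{1/4}}^2$, and $H^{1/4}\subset L^4$. So $\cH^{-1}$ maps $L^{4/3}$ to $L^4$. Since $\|\gamma(\cdot+r)-\gamma\|_{4/3}\le C|r|^{1/4}$, the functions $\mathcal R\gamma(\cdot-t)$ are bounded in $L^{4/3}$. The second claim holds with $\mathcal G_1(\cdot,t)=\cH^{-1}[p-\mathcal R\gamma(\cdot-t)]/p(t)$. As $\gamma\in L^{4/3}$, the covariance kernel equals $(p(t)p(t'))^{-1}\int\nu\,\gamma(\cdot-t)\gamma(\cdot-t')+O(1)$, which is \eqref{eq:cov}.
\end{proof}

\section{Rate of Convergence in the Supremum Norm}\label{sec:sup}
\subsection{Structure of the SAA}\label{sec:struct}
With $G=F^*-F$, problem \eqref{mc} asks to minimize
\begin{equation}\label{eq:obj}
\sum_i g\big(\max(W^i+G)\big)-N\ip pG .
\end{equation}
In this section the sum may have $N$ or $N-1$ terms. Given the levels $a_i=(\max(W^i+G))_+$, the best choice of $G$ is $\min_i(a_i-W^i)$. So we must minimize $\sum_ig(a_i)-N\ip p{\min_i(a_i-W^i)}$ over $a\ge0$. This function is strictly convex. It is coercive because $\ip p1<g'(\infty)$ (for large $N$, if a path is omitted). Hence the minimizer $G$ is unique.

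Let $C_i$ be the set where the $i$th term attains the minimum. These sets almost surely have null overlaps, and the first-order condition is $N\ip p{\one_{C_i}}=g'(a_i)$. We reset $C_i=\emptyset$ when $a_i=0$. Put
\[
\phi=\sqrt N\,G,\quad\text{which equals }-\sqrt N(\hat F_N-F^*)\text{ for the full sample.}
\]
\begin{proposition}\label{prop:sup}
$\|\phi\|_\infty\prec1$.
\end{proposition}

\emph{Units.} From now on, lengths, distances, $dt$ and $\int$ refer to the circle rescaled to length $N$. The symbols $\ip\cdot\cdot$, $\cH$, $\cH_0$, $\gamma$, $\rho_\ell$ and all function norms keep their meaning. A test function at scale $\ell$ lives on an arc of length $n=N\ell$. We write $\phi_n=\rho_{n/N}*\phi$, and $\osc_b\phi$ for the largest oscillation of $\phi$ on an arc of length $b$.

For a path $W$ and a bounded function $\varphi$, define $D=\sqrt N(A-W)\ge0$ and
\[
\alpha(\varphi)=\sup(\varphi-D),\quad \lambda(\varphi)=\sqrt N\big[g\big(A+\tfrac{\alpha(\varphi)}{\sqrt N}\big)-g(A)\big],\quad x(\varphi)=\lambda(\varphi)-q^0\varphi(\tau)\ge0 .
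\]
Then $\phi$ minimizes $\sum_i\lambda_i(\varphi)-\int p\varphi$. With $\alpha_i=\alpha_i(\phi)$ and $m_i=p\one_{C_i}dt$,
\begin{equation}\label{eq:kkt}
\sum_im_i=p\,dt,\qquad m_i(1)=q_i:=g'\big(A_i+\tfrac{\alpha_i}{\sqrt N}\big),\qquad \phi\le\alpha_i+D_i\ \text{ with equality on }C_i .
\end{equation}
Since $\phi$ is a minimum of the functions $D_i$ plus constants, it inherits their modulus of continuity:
\begin{equation}\label{eq:mod}
\osc_b\phi\le\max_i\osc_bD_i\prec\sqrt b\qquad(b\ge1/N).
\end{equation}

\begin{lemma}\label{lem:init}
Overwhelmingly, $\|\phi\|_\infty\le2N^{2/5}$.
\end{lemma}
\begin{proof}
Divide the circle into arcs of length about $N^{1/4}$, on which $\phi$ oscillates by less than $w=N^{1/7}$. Let $\epsilon=N^{-1/10}$. For every such arc $I$, overwhelmingly,
\[
\sum_{\tau_i\in I}g'(A_i+\epsilon)\ge(1+c\epsilon)\int_Ip,\qquad \sum_{\tau_i\in I}g'(A_i-\epsilon)\le(1-c\epsilon)\int_Ip .
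\]
Let $y\ge N^{2/5}$. If $\phi(\tau_i)>y$, then $\alpha_i>y$ and $C_i\subset\{\phi>y\}$. Hence $\int_{\phi>y}p\ge(1+c\epsilon)\int_{\phi>y+w}p$. If $C_i$ meets $\{\phi<-y-w\}$, then $\phi(\tau_i)\le\alpha_i<-y-w$. Hence $\int_{\phi<-y-w}p\le(1-c\epsilon)\int_{\phi<-y}p$. After $N^{1/5}$ steps of size $w$, neither level set can contain an arc of the partition. One step later both are empty.
\end{proof}

\subsection{Near-maxima}
For $M\ge1$ let $S=\{D\le4M\}$ and $r=\max_{t\in S}\dist(t,\tau)$. If $\|\varphi\|_\infty\le2M$, the supremum defining $\alpha(\varphi)$ may be restricted to $S$. If $\|\phi\|_\infty\le M$, then $C_i\subset S_i$.

\begin{lemma}\label{lem:near}
Let $I$ be an arc of length $n\ge M^2$, and let $s>0$, $\Lambda\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Pp(r>s\mid\tau)\le CM/\sqrt s$, $\ N\Pp(S\text{ meets }I)\le Cn$, and $N\Pp(S\text{ meets }I\text{ and }I^c)\le CM\sqrt n$.
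\item $N\Pp(S\text{ meets }I,\ r>s)\le CM\sqrt n\,\big((n/s)^{1/2}+(n/s)^{1/6}\big)$.
\item There is an event $\cA$, determined by the increments of $W$ between points of $I^c$, such that $\Pp(\cA^c,\ S\text{ meets }I)$ is negligible, $N\Pp(\cA)\prec n$, and $N\Pp(\cA,\ \dist(\tau,I)>\Lambda n)\prec n/\sqrt\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each half circle issuing from $\tau$, the law of $D$ is at most $C$ times that of a three-dimensional Bessel process. At time $d$ this process has density at most $Cz^2d^{-3/2}$. From $z>y$, it reaches $y$ within time $n$ with probability at most $(y/z)e^{-(z-y)^2/2n}$. So, for any arc $I$ of length $n\ge0$,
\begin{equation}\label{eq:bes}
\Pp\big(\inf_ID\le y\mid\tau\big)\le Cy(n+y^2)\dist(\tau,I)^{-3/2}.
\end{equation}
Summing over dyadic distances gives the first bound in (a). Integrating that bound and \eqref{eq:bes} over $\tau$ gives the other two. For (b), use (a) when $\dist(\tau,I)\le n(s/n)^{1/3}$, and \eqref{eq:bes} otherwise.

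For (c), let $t_0$ be an endpoint of $I$, let $z=\sqrt n\log N$, and put $\cA=\{D(t_0)-\inf_{I^c}D\le2z\}$. Overwhelmingly $D$ oscillates by at most $z$ on $I$. In that case $D>z\ge4M$ on $I$ if $\cA$ fails, and $D(t_0)\le2z$ if $\cA$ holds. Now apply \eqref{eq:bes} to $\{t_0\}$. If $I$ is the whole circle, let $\cA$ be the sure event.
\end{proof}
For a test function $\psi$ on $I$, the variable $\zeta_\psi$ is independent of $W|_{I^c}$, and $\zeta_\psi\prec\sqrt{N/n}$.

\subsection{A Self-improving Bound}
Suppose in this subsection that $\|\phi\|_\infty\le M=N^a$ overwhelmingly, where $0<a\le0.41$. Then $M/\sqrt N\le M^{-1/5}$. Divide the circle into \emph{cells} of length about $M$. Each cell $K$ satisfies $\sum_{\tau_i\in K}q_i=\int_Kp+O_\prec(M^{4/5})$. By \eqref{eq:kkt}, simultaneously for all bounded $h$,
\begin{equation}\label{eq:bal}
\sum_im_i\big(h-h(\tau_i)\big)\prec\sum_K\big(M\osc_Kh+M^{4/5}\sup_K|h|\big).
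\end{equation}
Let $M^{-1/5}\le\delta\le1$, and let $U$ be an arc with $|U|\ge M^2/\delta^2$. Take $h=\phi\one_U$. By \eqref{eq:mod}, the right side is $O_\prec(M^{4/5}|U|)$. Only $O_\prec(\delta|U|)$ of the sets $S_i$ meet both $U$ and $U^c$. By convexity and \eqref{eq:kkt}, $x_i(\phi)\le m_i(\phi-\phi(\tau_i))+CM^2/\sqrt N$. Therefore
\begin{equation}\label{eq:cacc}
\sum_{\tau_i\in U}x_i(\phi)\prec\delta M|U| .
\end{equation}

\begin{lemma}\label{lem:weak}
Let $M^{-1/5}\le\delta\le1$, and suppose that $\osc_b\phi\prec\delta M$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\psi$ is a test function at scale $\ell=n/N$ and $M^2/\delta^2\le n\le b^2$, then $\ip\phi{\cH\psi}\prec\delta^{1/8}M\sqrt\ell$.
\item If $M^2/\delta^2\le n\le n'\le\min(b^2,N/4)$, then $\|\phi_n-\phi_{n'}\|_\infty\prec\big(\delta^{1/12}+(n'/N)^{2/9}\big)M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $y=\sqrt\delta M$ and $T(\varphi)=y^{-1}[\lambda(\varphi+y\psi)-\lambda(\varphi)]-q^0\psi(\tau)$. Minimality of $\phi$ gives $\sum_iT_i(\phi)\ge\int p\psi-\sum_iq_i^0\psi(\tau_i)=O_\prec(\sqrt n)$. Since $\psi$ may be replaced by $-\psi$, it suffices to prove
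\begin{equation}\label{eq:T}
\sum_iT_i(\phi)=\sqrt N\ip\phi{\cH\psi}+O_\prec(\delta^{1/8}M\sqrt n).
\end{equation}

\emph{Step 1: a finite family.} Let $I'$ and $U$ be the neighborhoods of $I$ of radii $2n/\delta$ and $n/\delta^{1/4}$. Consider the step functions on $I'$ with steps of length about $b$ and values in $\delta M\mathbb Z\cap[-M,M]$, extended by zero. The logarithm of their number is $O_\prec(\sqrt n/\delta)$. One of them, $\varphi$, is within $O_\prec(\delta M)$ of $\phi$ on $I'$.

Write $T=q^0(u-\psi(\tau))+(\bar q-q^0)u$. Here $u=[\alpha(\varphi+y\psi)-\alpha(\varphi)]/y$ lies between $\min_S\psi$ and $\max_S\psi$, and $\bar q$ is an average of $g'$ within $2M/\sqrt N$ of $A$. Thus $T=0$ unless $S$ meets $I$. Moreover $|T|\le C(\min(1,r/n)+M/\sqrt N)$, and
\[
|T_i(\phi)-T_i(\varphi)|\prec\min(\sqrt\delta,r_i/n)+\sqrt\delta M/\sqrt N+\one_{r_i>n/\delta}.
\]
By Lemma~\ref{lem:near}, these differences sum to $O_\prec(\delta^{1/6}M\sqrt n)$, and $N\E T^2\le CM\sqrt n$. Bernstein's inequality and a union bound over the family give
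\[
\sum_iT_i(\varphi)=N\E T(\varphi)+O_\prec(\delta M\sqrt n),
\]
where $\E$ acts on a fresh path with $\varphi$ fixed.

The same union bound gives $\sum_{\tau_i\in U}x_i(\varphi)=N\E[x(\varphi);\tau\in U]+O_\prec(\delta M|U|)$. For $\tau_i\in U$ we have $x_i(\varphi)-x_i(\phi)\prec\delta M$ unless $r_i>n$, which happens $O_\prec(\delta|U|)$ times. With $\varphi_s=\varphi+s\psi$ and $0\le s\le y$, the bound \eqref{eq:cacc} now yields
\begin{equation}\label{eq:xs}
N\E[x(\varphi_s);\tau\in U]\prec\sqrt\delta M|U|\le C\delta^{1/4}Mn .
\end{equation}

\emph{Step 2: the expectation.} Gaussian integration by parts and Lemma~\ref{lem:H} give
\[
N\E T(\varphi)=\frac{\sqrt N}y\int_0^y\E[\lambda(\varphi_s)\zeta_\psi]\,ds=\frac{\sqrt N}y\int_0^y\Big(\ip{\varphi_s}{\cH\psi}+\E[x(\varphi_s)\zeta_\psi]\Big)ds .
\]
By \eqref{eq:Hest}, replacing $\varphi_s$ by $\phi$ in the first term costs $O_\prec(\sqrt\delta M\sqrt n)$. On $\cA^c$, outside a negligible event, $x(\varphi_s)$ is a function of $W|_{I^c}$. By independence, $\cA^c$ contributes negligibly to the second term. On $\cA$, use \eqref{eq:xs} for $\tau\in U$, and Lemma~\ref{lem:near}(c) with $x\le CM$ for $\tau\notin U$. The second term is thus $O_\prec(n^{-1/2}(\delta^{1/4}+\delta^{1/8})Mn)$. This proves \eqref{eq:T}.

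(b) By telescoping, we may assume $n'\le2n$. Let $v=\phi_n-\phi_{n'}$, $\ell=n/N$ and $\eta=\delta^{1/8}+\ell^{1/3}$. Apply (a) to multiples of the translates of the two mollifiers. With \eqref{eq:Hest}, this gives $\|\cH_0v\|_\infty\prec\eta M/\sqrt\ell$. The integral of $v$ over any arc is $O(Mn)$. At a maximum point $t$ of $|v|$, the integrand of $\cH_0v(t)$ has one sign. Keeping only the points within distance $\Lambda n\le N/2$ of $t$, we obtain
\[
|\cH_0v(t)|\ge c(\Lambda\ell)^{-1/2}\big(\|v\|_\infty-CM/\Lambda\big).
\]
Take $\Lambda=\eta^{-2/3}$.
\end{proof}

Lemma~\ref{lem:weak} controls averages of $\phi$, but it does not exclude narrow spikes. The next lemma does so by a maximum principle.

\begin{lemma}\label{lem:flat}
With $\delta=M^{-1/10000}$ and $b=M^{2.1}$, we have $\osc_b\phi\prec\delta^{1/12}M$.
\end{lemma}
\begin{proof}
Let $n=M^2/\delta^2$, $n'=M^{2.2}$ and $v=\phi-\phi_{n'}$. By \eqref{eq:mod}, Lemma~\ref{lem:weak} applies with $\delta^2M^2$ in place of $b$. Hence
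\begin{equation}\label{eq:first}
\|\phi_n-\phi_{n'}\|_\infty\prec\delta^{1/12}M .
\end{equation}
Since $\osc_b\phi_{n'}\le CM^{0.9}$, it is enough to prove $\|v\|_\infty\prec\delta^{1/12}M$.

Group the cells into blocks $B$ of length between $n$ and $3n$. Call $B$ \emph{flat} if $\osc_Bv\le\delta M$. For either sign, let $h=\pm\exp(\pm v/(\delta M))$, which is an increasing function of $v$, and let $h_B=\max_B|h|$. The right side of \eqref{eq:bal} is $O_\prec(M^{-0.01}n\sum_Bh_B)$. We bound the left side from below.

By Lemma~\ref{lem:near}(b), each block meets $O_\prec(M^{-0.01}n)$ sets $S_i$ with $r_i>b$. These paths contribute $O_\prec(M^{-0.01}n\sum_Bh_B)$. If $r_i\le b$, then \eqref{eq:kkt} gives
\begin{equation}\label{eq:up}
v(t)\ge v(s)-D_i(s)-CM^{0.9}\qquad(t\in C_i,\ s\in S_i).
\end{equation}
Taking $s=\tau_i\in B$ shows that such a path contributes at least $-CM^{-0.01}h_B$.

Now let $B$ be non-flat. Choose an arc $I\subset B$ of length $\delta^3M^2$ that contains a minimum point of $v|_B$. Choose an integer $s$ within distance $1$ of a maximum point. By \eqref{eq:law} and the Gaussian representation of $\mathbf n$, for any fixed such $I$ and $s$,
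\[
N\Pp\big(\tau\in I,\ D(s)\le\delta M/8,\ A\ge1\big)\ge c\,\delta^3M^2(\delta M/\sqrt n)^3=c\,\delta^{11}n .
\]
(Given that $e$ is small at one point, $\|e\|_\infty\le C$ with probability at least $1/2$, and then $\int_1^\infty\Xi\,da\ge c$.) Since $\delta^{11}\gg M^{-0.01}$, overwhelmingly at least $c\delta^{11}n$ sample paths have these properties and $r_i\le b$. For each of them, \eqref{eq:mod} and \eqref{eq:up} give $v(\tau_i)\le\min_Bv+\delta M/4$ and $v\ge\max_Bv-\delta M/4$ on $C_i$. Also $q_i\ge c$. So each contributes at least $c\,h_B$. Altogether,
\[
\delta^{11}\sum_{B\text{ non-flat}}h_B\prec M^{-0.01}\sum_Bh_B .
\]
Thus some flat block has $h_B\ge\|h\|_\infty/(2N)$. On this block, $\pm v\ge\max(\pm v)-\delta M(1+\log2N)$. The same bound holds for $\rho_{n/N}*v=\phi_n-\phi_{n'}+O(Mn/n')$ at the center of the block. Now \eqref{eq:first} gives $\max(\pm v)\le O_\prec(\delta^{1/12}M)$.
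\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
Lemma~\ref{lem:flat} provides a pair $(b,\delta)$ with $\osc_b\phi\prec\delta M$ and $M^2/\delta^2\le b\le N^{0.87}$. Here $\delta$ is a negative power of $M$, and $\delta\ge M^{-1/10000}$.

If $b<\sqrt N$, apply Lemma~\ref{lem:weak}(b) with $n=b$ and $n'=b^{3/2}$. This gives $\|\phi-\phi_{n'}\|_\infty\prec\delta^{1/12}M$. Since $\phi_{n'}$ is $CM/n'$-Lipschitz, the pair $(b^{5/4},\delta^{1/12})$ has the same properties. After $O(\log(1/a))$ repetitions, $b\ge\sqrt N$.

Now take $n'=\delta^{1/40}N$. Lemma~\ref{lem:weak}(b) gives $\|\phi-\phi_{n'}\|_\infty\prec\delta^{1/180}M$. Also $\phi_{n'}(t)=\ip\phi\chi$ with $\|\chi\|_{C^2}\le C\delta^{-3/40}$. Lemma~\ref{lem:inv} and Lemma~\ref{lem:weak}(a), applied at scale $1$ to a multiple of $\cH^{-1}\chi$, give $\|\phi_{n'}\|_\infty\prec\delta^{1/20}M$.

We have shown that $\|\phi\|_\infty\prec M^{1-c(a)}$, where $c(a)$ is bounded below when $a$ is. By Lemma~\ref{lem:init}, the exponent $a=0.41$ is admissible. Hence the infimum of the admissible exponents is $0$.
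\end{proof}

\section{Linearization at All Scales}\label{sec:lin}
\begin{proposition}\label{prop:lin}
There is $c>0$ such that, uniformly over test functions $\psi$ at scales $\ell\in[1/N,1]$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|\ip{\phi-\E\phi}{\cH\psi}+\GN\psi\|_\Pp\prec\sqrt\ell\,(N\ell)^{-c}$;
\item $\ip{\E\phi}{\cH\psi}\prec\sqrt\ell\,\big(\ell^c+(N\ell)^{-c}\big)$;
\item for $\ell=1$, $\ip{\E\phi}{\cH\psi}$ changes by $O(N^{-c})$ when $N$ is replaced by any $N'\in[N,2N]$.
\end{enumerate}
\end{proposition}
The proof first writes the error in the linearized equation as a sum of local offsets (Lemma~\ref{lem:cav}). It then shows that these offsets hardly change when a small fraction of the sample is changed (Lemma~\ref{lem:stab}).

By Proposition~\ref{prop:sup}, we fix from now on $M=N^{o(1)}$ such that $\|\phi\|_\infty\le M$ overwhelmingly. We need the following two facts.
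\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Each $S_i$ meets $O_\prec(1)$ of the $N$ unit arcs, and each unit arc meets $O_\prec(1)$ of the $S_i$.
\item For $j\ne l$ and a unit arc $K$, $\ \sup_{z,\eta}\eta^{-1}\big|\{t\in K:|D_j(t)-D_l(t)-z|\le\eta\}\big|\prec1$.
\end{enumerate}
On a unit arc that meets $S_i$ we have $D_i\prec1$, by \eqref{eq:mod}. The time that a three-dimensional Brownian motion spends in a ball of radius $y$ has $k$th moment at most $k!(Cy^2)^k$. This and Lemma~\ref{lem:near}(a) give (F1). For (F2), the increments of $D_j-D_l$ on $K$ have a bounded density with respect to those of a Brownian motion, whose maximal local time has moments of all orders~\cite{BY}.

Let $(\phi,m)$ and $(\phi',m')$ be two solutions that share the path $j$. Put $u=\phi-\phi'$ and $u_j=\alpha_j-\alpha'_j$. By \eqref{eq:kkt}, $u\ge u_j$ on $C_j$ and $u\le u_j$ on $C'_j$. Hence
\begin{equation}\label{eq:energy}
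(m_j-m_j')(u)\ \ge\ m_j(|u-u_j|)+(q_j-q'_j)u_j .
\end{equation}

\subsection{Reduction to Local Offsets}
Fix a test function $\psi$ on an arc $I$ of length $n$, and let $\cA$ be as in Lemma~\ref{lem:near}(c). Fix a parameter $Q$ with $N^a\le Q\le n^{1/100}$, where $a>0$ is arbitrary. The exponents $c$ below do not depend on $a$. Let $b=Q^4$, and let $U$ be the $Qn$-neighborhood of $I$.

The level $\xi=\ip W1$ is Gaussian with variance $\theta^{-2}$, and it is independent of $W^\circ=W-\xi$. Let $R$ be its upper tail divided by its density. For a Lipschitz function $k$ that vanishes near $-\infty$,
\begin{equation}\label{eq:mills}
\E k(\xi)=\E[k'(\xi)R(\xi)].
\end{equation}
Put $\bar\psi=\ip\psi1$, $\psi^\circ=\psi-\bar\psi$, and $\varsigma=\min\{1,(1+\theta^{-1}\sqrt{(\log Q)/10}-\max W^\circ)_+\}$. Define
\[
\kappa=\one_\cA\big(\bar\psi+\zeta_{\psi^\circ}R(\xi)\,\varsigma\,\one_{A\ge-1}\big),\quad \omega=\frac{g''(A)\kappa}{\sqrt N},\quad o_i=\alpha_i-\phi_b(\tau_i),\quad \mathcal O=\sum_{\tau_i\in U}\omega_io_i .
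\]
Note that $\cA,\tau,\varsigma$ and $\zeta_{\psi^\circ}$ are determined by $W^\circ$. Where $\varsigma>0$ and $A\ge-1$, both $R(\xi)$ and $|R'(\xi)|$ are at most $Q^{1/10}$. Thus
\begin{equation}\label{eq:om}
N^{-1/2}|\kappa|+|\omega|\prec\one_\cA\,Q^{1/10}n^{-1/2},\qquad N\Pp(\cA,\ \varsigma\ne1)\prec nQ^{-c}.
\end{equation}
For the second bound, $\max W^\circ=\ip e1$ has Gaussian tails given $\tau$, so $\Pp(\varsigma\ne1\mid\tau)\le CQ^{-c'}$. Combine this with Lemma~\ref{lem:near}(c) for $\Lambda=Q^{c'/2}$.

\begin{lemma}\label{lem:cav}
$\big\|\sqrt N\big(\ip\phi{\cH\psi}+\GN\psi\big)+\mathcal O\big\|_\Pp\prec\sqrt n\,Q^{-c}$.
\end{lemma}
\begin{proof}
Let $X_i=m_i(\psi)-q_i^0\psi(\tau_i)-(q_i-q_i^0)\kappa_i$. By \eqref{eq:kkt},
\begin{equation}\label{eq:sumX}
\sqrt N\,\GN\psi+\sum_i(q_i-q_i^0)\kappa_i=-\sum_iX_i .
\end{equation}
Let $\E_i$ integrate out $W^i$.

\emph{Step 1: conditional means.} Let $G'$ be the solution without path $i$. Let $\Delta(W^i)$ be the increase in the optimal value of \eqref{eq:obj} caused by adding that path, minus $g(A_i)$. Then
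\[
g\big(\max(W^i+G)\big)\le\Delta+g(A_i)\le g\big(\max(W^i+G')\big).
\]
So $\Delta\prec N^{-1/2}$, and $\Delta=0$ if $A_i\le-1$ and $\|G'\|_\infty\le1$. The optimal value is convex and Lipschitz in $W^i$. The envelope theorem, applied with the levels $a_j$ held fixed, gives $\partial_\psi\Delta=m_i(\psi)-q^0_i\psi(\tau_i)$ and $\partial_1\Delta=q_i-q_i^0$.

The event $\cA$ is invariant under shifts by $\psi^\circ$. Hence $\E_i[\one_\cA\partial_{\psi^\circ}\Delta]=\E_i[\one_\cA\Delta\zeta_{\psi^\circ}]$. Applying \eqref{eq:mills} to $\Delta$ as a function of $\xi$, we find, up to negligible terms,
\[
\E_iX_i=\E_i\big[\one_\cA\,\Delta\,\zeta_{\psi^\circ}(1-\varsigma)\big].
\]
By \eqref{eq:om}, $\sum_i\E_iX_i\prec\sqrt n\,Q^{-c}$.

\emph{Step 2: fluctuations.} Let $Y_i=X_i-\E_iX_i$. A superscript $(j)$ means that path $j$ is omitted from the sample. Both $X_i$ and $X_i^{(j)}$ are $O_\prec(\bar X_i)$, where
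\[
\bar X=\one_{S\text{ meets }I}\min(1,r/n)+\one_\cA Q^{1/10}n^{-1/2}.
\]
Let $\tilde X=\bar X+\E\bar X$. Lemma~\ref{lem:near} gives $N\E\tilde X\prec Q^{1/10}\sqrt n$ and $N\E\tilde X^2\prec\sqrt n$. Since $\E_iY_i=\E_iY_i^{(j)}=0$,
\[
|\E Y_1Y_2|=\big|\E\,(Y_1-Y_1^{(2)})(Y_2-Y_2^{(1)})\big|\prec\E\big[|X_1-X_1^{(2)}|\,\tilde X_2\big],
\]
up to a negligible term. Use primes for the solution without path $2$. The total variation of $m_1-m_1'$ is at most $2m_1(C_1\setminus C_1')+|q_1-q_1'|$, and $|q_1-q_1'|\le C|u_1|/\sqrt N$. Therefore
\begin{equation}\label{eq:two}
|X_1-X_1^{(2)}|\prec\bar X_1\,m_1(C_1\setminus C_1')+\bar X_1|u_1| .
\end{equation}

Consider the first term. Sum \eqref{eq:energy} over $j\ne2$. Since $(q_j-q_j')u_j\ge0$, we get $\sum_{j\ne2}m_j(|u-u_j|)\le-m_2(u)\prec1$. For $l\ne j$, the set $C_j\cap C'_l$ lies in $S_j\cap S_l$, and on it $u-u_j$ equals $D_j-D_l$ plus a constant. By (F1), (F2) and Markov's inequality,
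\[
m_j(C_j\setminus C_j')\prec\eta+\eta^{-1}m_j(|u-u_j|).
\]
With $\eta=n^{-1/4}$ this gives $\sum_{j\ne2}\bar X_jm_j(C_j\setminus C_j')\prec Q^{1/10}n^{1/4}$. By exchangeability, the first term of \eqref{eq:two} contributes $O_\prec(Q^{1/5}n^{3/4})$ to $N^2|\E Y_1Y_2|$.

Consider the second term. The objective \eqref{eq:obj} is submodular in $G$, and the cost of path $2$ is increasing in $G$. So $\min(G,G')$ is optimal for the full sample, whence $G\le G'$ and $u_1\le0$. Thus $h=\E[\,|u_1|\mid W^1,W^2]$ equals a function of $W^1$ minus $\E[\alpha_1\mid W^1,W^2]$. Bessel's inequality gives
\[
(N-1)\operatorname{Var}(h\mid W^1)\le\operatorname{Var}(\alpha_1\mid W^1)\prec1 .
\]
On $\{A_2\le-1\}$, an event of fixed positive probability, overwhelmingly $G=G'$, so $h$ is negligible there. It follows that $\E[h^2\mid W^1]\prec1/N$. By the Cauchy--Schwarz inequality in $W^2$, the second term contributes
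\[
O_\prec\big(N^2\,\E\bar X\cdot N^{-1/2}(\E\tilde X^2)^{1/2}\big)=O_\prec(Q^{1/10}n^{3/4}).
\]
Adding the diagonal terms, we obtain $\|\sum_iY_i\|_\Pp^2\prec Q^{1/5}n^{3/4}$.

\emph{Step 3: the linear term.} We have $\sqrt N(q_i-q_i^0)=g''(A_i)\alpha_i+O_\prec(N^{-1/2})$ unless $|A_i|\le M/\sqrt N$. Given $W^\circ$, this exception has probability $O_\prec(N^{-1/2})$. By \eqref{eq:om} and Lemma~\ref{lem:near}(c),
\[
\sum_i(q_i-q_i^0)\kappa_i=\mathcal O+\sum_{\tau_i\in U}\omega_i\phi_b(\tau_i)+O_\prec(\sqrt n\,Q^{-2/5}).
\]
Divide $U$ into arcs of length about $b^{2/3}$. On each of them $\phi_b$ oscillates by $O_\prec(b^{-1/3})$, and $\sum\omega_i$ is within $O_\prec(Q^{1/10}n^{-1/2}b^{1/3})$ of its mean. Hence the last sum equals $N\E[\omega\varphi(\tau)]$, evaluated at $\varphi=\phi_b$, up to $O_\prec(\sqrt n\,Q^{11/10}b^{-1/3})=O_\prec(\sqrt n\,Q^{-1/5})$.

Now integrate by parts in $\xi$, using \eqref{eq:mills} for the second part of $\kappa$. For $\|\varphi\|_\infty\le M$,
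\[
N\E[\omega\varphi(\tau)]=\sqrt N\,\E\big[\one_\cA\,q^0\big(\zeta_\psi-(1-\varsigma)\zeta_{\psi^\circ}\big)\varphi(\tau)\big]=\sqrt N\ip\varphi{\cH\psi}+O_\prec(\sqrt n\,Q^{-c}).
\]
The last equality uses \eqref{eq:om} and Lemma~\ref{lem:H}. The factor $\one_\cA$ is removed by independence, as in Step 2 of Lemma~\ref{lem:weak}. Finally, $\sqrt N\ip{\phi_b-\phi}{\cH\psi}\prec\sqrt b$ by \eqref{eq:Hest}. Insert the three steps in \eqref{eq:sumX}.
\end{proof}

\subsection{Stability of the Offsets}
We compare two instances of the problem, with sample sizes $N$ and $N'\in[N,2N]$. The data $(p,F^*)$ of one may be a rotation of the data of the other. Identify an arc $U$ of the first circle with an arc of equal length in the second. If $N'=N$, then $U$ may be the whole circle.

A \emph{pair} consists of one path from each sample, with the same $\tau\in U$, the same $A$ and the same $D|_U$. Call a sample \emph{good} if it satisfies $\|\phi\|_\infty\le M$, \eqref{eq:mod}, (F1), and the bounds on path counts that Lemma~\ref{lem:near}(a) gives for $U$ and $s=b$. This is an overwhelming event. The next lemma is deterministic.

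\begin{lemma}\label{lem:stab}
Take two good samples. Suppose that all but $k$ of their paths with $\tau\in U$ are paired, that $\int_U|p-p'|\le k$, and that $k+\sqrt{|U|}\prec b^{-6}|U|$ for some $b\ge1$. Then $\phi-\phi'$ oscillates by at most $3b^{-1/2}$ on $[s-b,s+b]$, for all $s\in U$ outside a set of measure $O_\prec(b^{-1/2}|U|)$. Moreover,
\[
\sum_{\rm pairs}|o_i-o_i'|\prec b^{-1/2}|U| .
\]
\end{lemma}
\begin{proof}
Call a pair \emph{interior} if both of its sets $S$ lie in $U$. Only $O_\prec(k+\sqrt{|U|})$ other paths have sets $S$ that meet $U$. For an interior pair, $(q_j-q_j')u_j\prec N^{-1/2}$. Test both identities $\sum m_i=p\,dt$ against $u\one_U$ and use \eqref{eq:energy}. This gives
\begin{equation}\label{eq:en2}
\sum_{j\ \rm interior}m_j(|u-u_j|)\prec k+\sqrt{|U|}\prec b^{-6}|U| .
\end{equation}

Divide $U$ into blocks of length between $b$ and $2b$. Discard those that meet the set $S$ of a non-interior path. By (F1) there are $O_\prec(b^{-6}|U|)$ of them. A remaining block $B$ is covered, up to a null set, by $O_\prec(b)$ sets $C_j$ with $j$ interior.

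Suppose $\osc_Bu>b^{-1/2}$. By continuity, $u$ takes a value on $B$ at distance at least $N^{-o(1)}b^{-3/2}$ from all the corresponding numbers $u_j$. By \eqref{eq:mod}, it keeps half that distance on an interval of length $N^{-o(1)}b^{-3}$. So $B$ contributes at least $N^{-o(1)}b^{-9/2}$ to \eqref{eq:en2}, and there are $O_\prec(b^{-3/2}|U|)$ such blocks.

Discard these as well, together with the two end blocks and all neighbors of discarded blocks. This proves the first claim. For a pair with $r_i\le b$ and $\tau_i$ in a retained block, $u_i$ and $(\rho_{b/N}*u)(\tau_i)$ both lie in the range of $u$ on $[\tau_i-b,\tau_i+b]$. Hence $|o_i-o_i'|\le3b^{-1/2}$. The remaining $O_\prec(b^{-1/2}|U|)$ pairs contribute $O_\prec(1)$ each.
\end{proof}

\begin{lemma}\label{lem:couple}
The two samples can be coupled so that the number $k$ in Lemma~\ref{lem:stab} obeys the following bounds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
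\item If $N'=N$ and the data differ by a rotation through length $h$, then $k\prec1+|U||h|/N$, and paired paths are identical.
\item If the data agree, $|U|=N^{2/5}$, and both arcs start at the same point of $\T$, then $k\prec\sqrt{|U|}$, and paired paths satisfy $\|W-W'\|_\infty\prec N^{-3/10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $a\mapsto\Xi(a-e(\cdot-t))$, as an element of $L^1(da)$, is Lipschitz in $t$, in $e$ and in $f$. This gives (a).

For (b), let $\ell=|U|/N$, and realize $e$ as the modulus of a three-dimensional bridge. On $[-\ell,\ell]\subset\T$, this bridge has density at most $(1-2\ell)^{-3/2}$ with respect to a two-sided Brownian motion. Given this piece, the rest is a linear function plus an independent rescaled bridge. Use the same two-sided motion (in rescaled units), the same remaining bridge, the same $a$ and the same position in $U$ for both instances. Up to total variation $O(\ell)$, this couples the reference measures in \eqref{eq:law} so that the paths form a pair and $\|W-W'\|_\infty\prec\sqrt\ell$.

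By the Lipschitz property, the true laws given $\tau\in U$ can be coupled in the same way, with failure probability $O_\prec(\sqrt\ell)$. The numbers of paths with $\tau\in U$ differ by $O_\prec(\sqrt{|U|})$. Finally, $|U|\sqrt\ell\le\sqrt{|U|}$ and $\int_U|p-p'|\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
The left sides of (a) and (b) are always $O_\prec(\sqrt\ell)$, by \eqref{eq:Hest}. We may therefore assume that the parameters $Q$ chosen below are at least $N^a$, for an arbitrarily small fixed $a>0$.

We first show that $\mathcal O$ is concentrated. Let $N_U$ count the paths with $\tau\in U$. Generate these paths as the first $N_U$ terms of an i.i.d.\ sequence. Regard the first $\lfloor\E N_U\rfloor$ terms as coordinates of a product space, and all other randomness as one more coordinate. Add \eqref{eq:om} and $|N_U-\E N_U|\le|U|^{2/3}$ to the definition of good.

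Two good configurations within Hamming distance $|U|^{2/3}$ satisfy the hypotheses of Lemma~\ref{lem:stab}, because $b^6\le|U|^{1/3}$. Their values of $\mathcal O$ differ by
\begin{equation}\label{eq:dO}
O_\prec\big(Q^{1/10}n^{-1/2}b^{-1/2}|U|\big)=O_\prec(\sqrt n\,Q^{-1/2}).
\end{equation}
The good configurations with $\mathcal O$ at most its median have probability at least $1/3$. By the bounded differences inequality~\cite{McD}, the sample is overwhelmingly within Hamming distance $|U|^{2/3}$ of one of them. The same holds with ``at least'' in place of ``at most''. Hence $\mathcal O-\E\mathcal O\prec\sqrt n\,Q^{-1/2}$. With $Q=n^{1/100}$, Lemma~\ref{lem:cav} now gives (a). For every admissible $Q$ it also gives
\begin{equation}\label{eq:mean}
\sqrt N\ip{\E\phi}{\cH\psi}=-\E\mathcal O+O_\prec(\sqrt n\,Q^{-c}).
\end{equation}

(b) Let $Q=\min(n,N/n)^{1/100}$. Translating $\psi$ through a length $|h|\le Qn$ is the same as rotating the data. For a given path, the rotation changes $\kappa$ only through an $O(|h|/N)$ change in $\zeta_{\psi^\circ}$. By Lemmas~\ref{lem:couple}(a) and~\ref{lem:stab}, $\E\mathcal O$ changes by at most \eqref{eq:dO}. By \eqref{eq:mean}, we may thus replace $\psi$ by $\rho_{Q\ell}*\psi$ in $\ip{\E\phi}{\cH\psi}$, at a cost of $O_\prec(\sqrt\ell\,Q^{-c})$. The new function is $C/Q$ times a test function at scale $2Q\ell$. By \eqref{eq:Hest}, it contributes $O_\prec(\sqrt{\ell/Q})$.

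(c) Use $Q=N^{1/120}$, so that $b=N^{1/30}$, for both sample sizes. Let $U_t$ be the arc of length $N^{2/5}$ that starts at $t\in\T$. Then $N^{-1/2}\E\mathcal O$ is the average over $t$ of
\[
|U_t|^{-1}\,\E\sum_{\tau_i\in U_t}g''(A_i)\kappa_io_i .
\]
Under the coupling of Lemma~\ref{lem:couple}(b), paired weights $\kappa$ differ by $O_\prec(Q^{1/10}N^{-3/10})$. Lemma~\ref{lem:stab} applies because $b^6=\sqrt{|U_t|}$. So this average changes by $O_\prec(Q^{1/10}b^{-1/2})$, and \eqref{eq:mean} concludes the proof.
\end{proof}

\section{Proofs of the Limit Laws}\label{sec:proofs}
For $n<n'\le N$ and $t\in\T$, put $\psi^t_{n,n'}=p(t)^{-1}\big(\gamma*(\rho_{n/N}-\rho_{n'/N})\big)(\cdot-t)$. In the units of $\T$, this function is bounded by $C(n/N+|\cdot-t|)^{-1/2}$. Parseval's identity then gives
\begin{equation}\label{eq:var}
\|\GN\psi^t_{n,n'}\|_\Pp^2=\sigma^2(t)\log(n'/n)+O(1).
\end{equation}

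Let $\ell=n/N$. Since $\rho$ is even, the $k$th derivative of $\psi^t_{n,2n}$ is at most $C\ell^2(\ell+|\cdot-t|)^{-5/2-k}$. By a dyadic partition of unity, $\psi^t_{n,2n}$ is a sum of test functions at scales $\ell_j\asymp2^j\ell$, with coefficients $O(4^{-j}\ell_j^{-1/2})$. By \eqref{eq:Hest}, $\cH\psi^t_{n,2n}$ is within $C\ell^{1/3}$ of $(\rho_\ell-\rho_{2\ell})(\cdot-t)$ in $L^1$. Apply Proposition~\ref{prop:lin}(a),(b) to each piece, and sum over dyadic scales. For powers of two $n<n'$ we obtain
\begin{equation}\label{eq:meso}
\big\|\phi_n(t)-\phi_{n'}(t)+\GN\psi^t_{n,n'}\big\|_\Pp\prec n^{-c}+(n'/N)^c .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
By Lemma~\ref{lem:inv} and Proposition~\ref{prop:lin}(c), the limit $\ip\beta\chi=-\lim_N\ip{\E\phi}\chi$ exists, with error at most $CN^{-c}\|\chi\|_{C^2}$. Together with Proposition~\ref{prop:lin}(a), this gives \eqref{eq:bahadur}.

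Take expectations in \eqref{eq:meso} with $\ell=2^{-j}$, $n=N\ell$, $n'=2n$, and $N$ a large fixed power of $2^j$. This shows that $\|(\rho_\ell-\rho_{2\ell})*\beta\|_\infty\le C\ell^c$. So $\beta$ is a uniform limit of continuous functions.

Let $\Phi_N=N^{-1/2}\sum_i\big(q_i^0\mathcal G(\cdot,\tau_i)-\E[q^0\mathcal G(\cdot,\tau)]\big)$, so that $\ip{\Phi_N}\chi=\GN(\cH^{-1}\chi)$. By Lemma~\ref{lem:inv}, the summands are bounded in $H^{-s}$. The central limit theorem in Hilbert space gives $\Phi_N\Rightarrow\Phi$.

It remains to show that $\E\|\phi+\beta+\Phi_N\|^2_{H^{-s}}\to0$. Let $K=N^{c/5}$, with $c$ as in \eqref{eq:bahadur}. The frequencies up to $K$ contribute $O(K^5N^{-2c})$. The higher frequencies of $\phi+\beta$ contribute $O_\prec(K^{-2s})$, by Proposition~\ref{prop:sup}. Those of $\Phi_N$ contribute the tail of a convergent series that does not depend on $N$. Formula \eqref{eq:cov} was proved in Lemma~\ref{lem:inv}.
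\end{proof}

The bound \eqref{eq:meso} is not precise enough when $n=N^{o(1)}$. We reach these scales by comparison with smaller samples.

\begin{lemma}\label{lem:small}
If $n\ge2$ is a power of two and $N\ge n^{30}$, then $\sup_t\|\phi(t)-\phi_n(t)\|_\Pp\le C\sqrt{\log n}$.
\end{lemma}
\begin{proof}
Fix the sample, and consider two holding rates with $p'\le(1+\epsilon)p$. Let $j$ maximize $a_j'-a_j$, and suppose that this difference is positive. Then $C'_j\subset C_j$, so $g'(a'_j)\le(1+\epsilon)g'(a_j)$. Since $e^{Ca_j}\prec1$, Assumption~\ref{ass:g} gives $a_j'-a_j\prec\epsilon$ for $\epsilon\le N^{-1/2}$.

Apply this in both directions to $p$ and its rotation through a length $|h|\le N^{2/5}$. The two SAA solutions differ by $O_\prec(N^{-3/5})$ in the supremum norm. Since $Z$ is stationary and $F^*$ is Lipschitz, the function $t\mapsto\|\phi(t)-\phi_n(t)\|_\Pp$ oscillates by $O_\prec(N^{-1/10})$ on arcs of length $N^{2/5}$.

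Now use Lemma~\ref{lem:couple}(b) and the first claim of Lemma~\ref{lem:stab}, with $b=N^{1/30}\ge n$. The root mean square of this function over such an arc changes by $O_\prec(b^{-1/4})$ when $N$ is replaced by $N'\in[N,2N]$. Hence its supremum $s_N(n)$ satisfies $|s_N(n)-s_{N'}(n)|\le CN^{-c}$. Summing over dyadic sample sizes,
\[
s(n):=\sup_{N\ge n^{30}}s_N(n)\le s_{n^{30}}(n)+C<\infty .
\]
For $n=2^j$ and $N=n^{30}$, the bounds \eqref{eq:meso} and \eqref{eq:var} give $s_N(2^j)\le s_N(2^{\lceil j/2\rceil})+C\sqrt j$. Thus $s(2^j)\le s(2^{\lceil j/2\rceil})+C\sqrt j$, and iteration gives $s(2^j)\le C\sqrt j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
The uniform bound is Proposition~\ref{prop:sup}. Fix a small $a>0$, and take powers of two $n\asymp N^a$ and $n'\asymp N^{1-a}$. Write
\[
\phi=(\phi-\phi_n)+(\phi_n-\phi_{n'})+\phi_{n'} .
\]
By Lemma~\ref{lem:small}, the first term has $\|\cdot\|_\Pp$-norm at most $C\sqrt{a\log N}$ at every $t$, for large $N$. So does the third, by \eqref{eq:bahadur}, \eqref{eq:cov} and the boundedness of $\beta$. The constant does not depend on $a$. By \eqref{eq:meso}, uniformly in $t$,
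\[
\big\|\sqrt N\big(\hat F_N(t)-F^*(t)\big)-\GN\psi^t_{n,n'}\big\|_\Pp\le C\sqrt{a\log N}.
\]
The variable $\GN\psi^t_{n,n'}$ is a sum of independent centered terms of size $O(n^{-1/2})$. By \eqref{eq:var}, its variance is $(1-2a)\sigma^2(t)\log N+O(1)$. The covariances at distinct fixed times are bounded. Apply Lindeberg's theorem and let $a\to0$. This gives both the central limit theorem and the mean squared error.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}
In this model, optimizing over all continuous drifts loses exactly a factor of order $\sqrt{\log N}$ at each time, and nothing in the rate of smooth averages. The scale $\sigma(t)\sqrt{\log N/N}$ is the one to use for pointwise confidence intervals.

Several questions remain open. We have not computed the shift $\beta$, or the exact order of the uniform error. Smoothness of $F^*$ is an assumption when $p$ is not constant. The proof uses the smoothness of $g$, so it does not cover a linear penalty. Non-periodic input, running costs of the regulated path, and networks are also outside its scope.

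\end{document}
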